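# On the Spectral Envelope of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fourier transform of a ReLU network on $\mathbb R^d$ is known to decay like $k^{-d-1}$ in almost every direction. This rate says neither how large the spectrum is nor where the decay begins. We answer both questions for 1-Lipschitz networks on the unit cube with $L\ge2$ hidden layers of width $n$, for fixed $d$ and $L$. The best numerator valid in most directions has exact order $n^{d(L-1)+1}(\log n)^{d-1}$, which is polynomially smaller than the maximal number of linear regions. We also find the exact order for each of the slower rates $k^{-m-1}$. We then determine how large the spectrum can be on a fixed fraction of the frequencies of size $K$, for every $K\ge1$. There are three regimes, and the rate $K^{-d-1}$ takes over only near $K=n^{2L-2+L/(d-1)}$. The bounds match up to constants in the first two regimes and up to a power of $\log n$ in the third.

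## 1 Introduction

Deep networks can represent highly oscillatory functions, and yet they tend to fit low frequencies first. Rahaman et al. (2019) named this the *spectral bias* and related it to the Fourier transform of ReLU networks. Their Theorem 1 writes the transform as a sum of terms $C_m(\xi)/|\xi|^{m+1}$, where $C_m$ is supported on finitely many $m$-dimensional subspaces and is bounded along each ray. They estimate the numerators by $N_fL_f$, the number of linear regions times the Lipschitz constant. With $L$ hidden layers of width $n$, the number $N_f$ can be of order $n^{dL}$.

That theorem treats one network and one direction at a time. Its numerators have poles, whose positions depend on the weights and which the estimate $N_fL_f$ leaves out. It therefore gives no bound that holds over an architecture, and no bound at a prescribed frequency. In this work we prove such bounds and construct networks that attain them.

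### Contributions

1. We bound the numerator of each rate $k^{-m-1}$ by $L_f\,n^{m(L-1)+1}(\log n)^{m-1}$ in most directions, for all weights and all $k>0$. This is optimal, including the logarithm and the dependence on the fraction of excluded directions (Section 2).
2. We show that the estimate $N_fL_f$ can fail by a factor $(\log N_f)^{d-1}$ on almost all of a fixed cap of directions (Section 2).
3. We determine the spectral envelope of an architecture at all frequency scales, up to a logarithmic factor at the highest ones (Section 3).

## 2 Uniform Fourier analysis of ReLU networks

### 2.1 Preliminaries

Let $d,L,n\ge2$. We consider networks
$$f=T^{(L+1)}\circ\sigma\circ T^{(L)}\circ\cdots\circ\sigma\circ T^{(1)}:\mathbb R^d\to\mathbb R,$$
where the maps $T^{(l)}$ are affine, $\sigma(t)=t_+$ acts on each coordinate, and the hidden widths satisfy $d_1,\dots,d_L\le n$. The weights are unrestricted. We write $L_f$ for the Lipschitz constant, and $\mathcal F(n,L)$ for the set of such networks that are supported in $[0,1]^d$ and have $L_f\le1$.

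The Fourier transform is $\tilde f(\xi)=\int f(x)e^{-\mathrm i\xi\cdot x}dx$, and we write $\xi=k\omega$ with $|\omega|=1$. The constants $c,C>0$, and those implied by $\asymp$, depend only on $d$ and $L$. Constants $C_d$ depend only on $d$.

Recall that $n$ hyperplanes cut an $m$-dimensional convex set into at most $R_m(n)=\sum_{i\le m}\binom ni\le(n+1)^m$ regions. Consider a network on $\mathbb R^m$, and let $X$ be a box or all of $\mathbb R^m$. We call $X$ the *cell of level* $0$. On a cell of level $l-1$ the preactivations of layer $l$ are affine. The zero sets of the nonconstant ones cut it into closed, full-dimensional *cells of level* $l$. The linear regions of $f$ are its cells of level $L$ in $\mathbb R^d$, so $N_f\le\prod_{l\le L}R_d(d_l)$. Our bounds use instead
$$M_m=(2L+1)^m\,(d_L+1)\prod_{l<L}R_m(d_l)\ \le\ C\,n^{m(L-1)+1}.$$

### 2.2 Fourier Spectrum along Rays

The upper bound rests on three lemmas, proved in Appendix A. The first separates the neurons of the last layer while keeping every coefficient controlled by the Lipschitz constant.

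**Lemma 1.** *Let $g$ be a network on $\mathbb R^m$ and $X$ a box. Then, almost everywhere,*
$$1_X\nabla g=\sum_P\Big(\mathbf c_P\,1_P+\sum_H\mathbf c_{P,H}\,1_{P\cap H}\Big).$$
*Here $P$ runs over the cells of level $L-1$. For each $P$, $H$ runs over at most $d_L$ half-spaces, each bounded by the zero set on $P$ of a last-layer preactivation. All coefficient vectors have norm at most $2L_g$.*

For a basis $B=(e_1,\dots,e_m)$ of an $m$-dimensional subspace $V$, and $\xi\in V$, put
$$a_B(\xi)=\frac{|\det(e_1,\dots,e_m)|}{\prod_j|\xi\cdot e_j|}\in(0,\infty].$$
This is the modulus of the Fourier transform of the cone spanned by $B$. The second lemma bounds the spectrum by a combination of such functions.

**Lemma 2.** *Let $f$ be a network supported in $[0,1]^d$, and let $V\subseteq\mathbb R^d$ be a subspace of dimension $m\ge1$. There are a family $\mathcal B$ of bases of $V$ with $\log|\mathcal B|\le C_dL\log n$, and weights $w_B\ge0$ with $\sum w_B\le C_dM_m$, such that*
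$$|\tilde f(\xi)|\le\frac{L_f}{|\xi|}\sum_{B\in\mathcal B}w_B\,a_B(\xi)\qquad(\xi\in V\setminus\{0\}).$$
*For $V=\mathbb R^d$ the support assumption can be dropped. The distribution $\tilde f$ then agrees, off finitely many hyperplanes, with a function satisfying this bound.*

The functions $a_B$ are not integrable on the sphere when $m\ge2$. The third lemma shows that adding them costs only a logarithmic factor, however degenerate the bases are.

**Lemma 3.** *Let $\omega$ be uniform on the unit sphere of $V$. For every finite family $\mathcal B$, all weights $w_B\ge0$ and all $0<\delta<1$, with probability at least $1-\delta$,*
$$\sum_Bw_B\,a_B(\omega)\le\frac{C_d}{\delta}\Big(\log\frac{e^2|\mathcal B|}{\delta}\Big)^{m-1}\sum_Bw_B .$$

Since $a_B(k\omega)=k^{-m}a_B(\omega)$, Lemmas 2 and 3 give part (a) of our first theorem. Part (b) is proved in Appendix C.

**Theorem 1.** *Let $V\subseteq\mathbb R^d$ be a subspace of dimension $1\le m\le d$, and let $\omega$ be uniform on its unit sphere.*

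*(a) Let $f$ be a network supported in $[0,1]^d$, or any network if $m=d$. For $0<\delta<1$, with probability at least $1-\delta$,*
$$|\tilde f(k\omega)|\le\frac{C_d\,L_f\,M_m\,\big(L\log n+\log(1/\delta)\big)^{m-1}}{\delta\;k^{m+1}}\qquad\text{for all }k>0 .$$

*(b) Let $n\ge3d$, $V=\mathbb R^m\times\{0\}$ and $0<\delta\le1$, with $\delta=1$ if $m=1$. There is $f\in\mathcal F(n,L)$ such that, with probability at least $c\delta$,*
$$\limsup_{k\to\infty}k^{m+1}|\tilde f(k\omega)|\ge\frac c\delta\,n^{m(L-1)+1}(\log n)^{m-1}.$$

**Discussion.** First, the theorem is sharp. For $m\ge2$ and $1/n\le\delta\le c$, the best numerator that is valid with probability $1-\delta$ for each $f\in\mathcal F(n,L)$ and each $V$ has exact order
$$\delta^{-1}\,n^{m(L-1)+1}(\log n)^{m-1}.$$
For $m=1$ we obtain the optimal bound $|\tilde f(\xi)|\le Cn^L|\xi|^{-2}$ in every direction.

Second, all these numerators are polynomially smaller than $n^{dL}$. In a generic direction the last layer contributes a factor $n$, although it can multiply the number of regions by $n^d$. The reason is visible in Lemma 1, where intersections of two last-layer hyperplanes never appear.

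Third, $N_fL_f$ is not an upper bound in general. Appendix C gives a sequence of networks with $L=2$ and $N_f\to\infty$ whose numerators exceed $cN_fL_f(\log N_f)^{d-1}$ for almost every direction in one fixed cap.

## 3 Fast Decay Sets In Late

Theorem 1 concerns the supremum along a ray. We now fix a scale $K$ and ask how large the spectrum can be on a constant fraction of the shell $S_K=\{K\le|\xi|\le2K\}$.

### 3.1 Folded Networks

Both of our lower bounds use one family of networks. It adapts the folding constructions of Montúfar et al. (2014) and Telgarsky (2016) by giving each fold its own slope and an on/off switch.

Fix integers $q,J\ge1$, and put $\rho_l=(2q)^{-l}$ and $\rho=\rho_{L-1}$. For each coordinate $i\le d$, layer $l\le L-1$ and digit $a\in[q]=\{1,\dots,q\}$, choose a slope $s_{ila}\ge1$ and a switch $\epsilon_{ila}\in\{0,1\}$. Set
$$\Phi_{il}(x)=\rho_l-\sum_{a=1}^q\epsilon_{ila}\big(\rho_l-s_{ila}|x-(2a-1)\rho_l|\big)_+,\qquad Y_i=\Phi_{i,L-1}\circ\cdots\circ\Phi_{i1}.$$
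For $j\le J$ choose tilts $v_{ji}\ge1$, a switch $\epsilon_j$, and numbers $0<\eta_j<r_j$ with $r_j+\eta_j\le\rho$. Define
$$f(x)=\sum_{j=1}^J\epsilon_j\,\varphi_j\Big(\sum_iv_{ji}Y_i(x_i)\Big),\qquad\varphi_j(t)=(\eta_j-|t-r_j|)_+. \tag{1}$$
A tent function takes three neurons. Thus $f$ has $L-1$ hidden layers of width $3dq$, followed by one of width $3J$.

For a word $\mathbf a\in[q]^{L-1}$, put $s_{i\mathbf a}=\prod_ls_{ila_l}$ and $\epsilon_{i\mathbf a}=\prod_l\epsilon_{ila_l}$. Let $Z_{i\mathbf a}$ consist of the $2^{L-2}$ points
$$(2a_1-1)\rho_1+\sum_{l=2}^{L-1}\pm\frac{(2a_l-1)\rho_l}{s_{i1a_1}\cdots s_{i,l-1,a_{l-1}}}. \tag{2}$$
An *index* is a tuple $\iota=(\mathbf a_1,\dots,\mathbf a_d,j)$. It has slopes $u_{\iota i}=v_{ji}s_{i\mathbf a_i}$ and switch $\epsilon_\iota=\epsilon_j\prod_i\epsilon_{i\mathbf a_i}$. The next lemma is proved in Appendix B.

**Lemma 4.** *The network (1) is supported in $[0,1]^d$ and equals $\sum_\iota\epsilon_\iota b_\iota$, where*
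$$b_\iota(x)=\sum_{z\in Z_{1\mathbf a_1}\times\cdots\times Z_{d\mathbf a_d}}\varphi_j\Big(\sum_iu_{\iota i}|x_i-z_i|\Big).$$
*If the $J$ terms of (1) have disjoint supports, then $L_f\le\sqrt d\,\max u_{\iota i}$.*

### 3.2 The Three Regimes

Define
$$\mathcal E(K)=\min\Big\{K^{-\frac{d+2}2},\ \ n^{\frac L2}K^{-\frac{d+3}2},\ \ n^{d(L-1)+1}K^{-d-1}\Big\}.$$
The first entry is smallest for $K\le n^L$, the second for $n^L\le K\le K_*$, and the third for $K\ge K_*$, where
$$K_*=n^{2L-2+L/(d-1)}.$$
Let $\mathcal E^+(K)$ be the same minimum with the third entry multiplied by $(\log n)^{d-1}$. The following theorem is proved in Appendix D.

**Theorem 2.** *Let $n\ge3d$ and $K\ge1$.*

*(a) For every $f\in\mathcal F(n,L)$ and $0<\delta<1$, we have $|\tilde f|\le C_{d,L,\delta}\,\mathcal E^+(K)$ on all but a fraction $\delta$ of $S_K$.*

*(b) There is $f\in\mathcal F(n,L)$, depending on $K$, with $|\tilde f|\ge c\,\mathcal E(K)$ on at least a fraction $c$ of $S_K$.*

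**Discussion.** Up to frequency $n^L$, networks saturate the bound that holds for all Lipschitz functions. They do so on a set of frequencies of volume up to $n^{dL}$, using only $O(n^2)$ parameters. Between $n^L$ and $K_*$ the envelope decays with exponent $(d+3)/2$. The exponent $d+1$ of Rahaman et al. governs the envelope only from about $K_*$ onwards.

Part (b) also shows that the power $n^{d(L-1)+1}$ in Theorem 1 does not come from rare alignments of phases. It is attained at every scale $K\ge K_*$ on a constant fraction of the frequencies, so no square-root cancellation holds in general.

Compact support is not essential in part (a). Appendix D.3 extends it to any network multiplied by a smooth window.

## 4 Related Work

The closest result is Theorem 1 of Rahaman et al. (2019), which rests on the polytope formula of Diaz et al. (2016). Recent accounts still state it with unquantified numerators (Bombini, 2026), and we know of no earlier version that is uniform over an architecture. Most later theory addresses training instead. It does so through Sobolev regularity (Luo et al., 2019), the eigenvalues of limiting kernels (Basri et al., 2019; Bietti & Bach, 2021), or fixed linear parameterizations (Wang & Gu, 2026).

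The count of linear regions has been studied by Montúfar et al. (2014), Raghu et al. (2017) and Serra et al. (2018). Our face count follows their layer-by-layer approach. Eldan & Shamir (2016) and Venturi et al. (2022) use spread-out spectra to separate depths. In particular, the idea that different linear regions can emit different frequencies appears in Venturi et al., for the $2^d$ orthants. Theorem 2(b) uses it with $n^{d(L-1)+1}$ pieces whose slopes are coupled through shared weights.

In harmonic analysis, Brandolini et al. (1997) found the sharp spherical averages of the transform of a fixed polytope, including the rate $k^{-d}(\log k)^{d-1}$ in $L^1$. Brandolini et al. (2003) proved the sharp $L^2$ rate for convex bodies. These results describe the dependence on $k$ for a given set, whereas our question is the joint dependence on $k$ and on the size of the network. Lemma 3 is in the spirit of the logarithmic loss for sums of weak-$L^1$ functions (Stein & Weiss, 1969). The two $L^2$ estimates in Appendix D.1 are standard. Random signs combined with moment comparison are a classical way to produce flat spectra.

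## 5 Conclusion

We turned the directional decay rates of ReLU networks into bounds that hold for all weights and all frequencies. Along rays, the numerators are determined up to constants. On shells, the envelope has three regimes, of which the previously known rate is the last.

Three questions remain. Theorem 2 leaves a factor $(\log n)^{d-1}$ undetermined in the third regime. The constants in our lower bounds, including the fraction $c$, deteriorate with $d$ and $L$, and we have not optimized them. Finally, our results describe what an architecture can represent, and they do not say how close training comes to the envelope.

## A Upper Bounds along Rays

### A.1 Proof of Lemma 1

Fix a cell $P$ of level $L-1$, and an interior point $x_P$ on none of the last-layer hyperplanes that cut $P$. A last-layer neuron whose hyperplane does not cut $P$ is affine on $P$. For the others, use $\sigma(-t)=\sigma(t)-t$ and merge neurons with the same hyperplane. This gives
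$$g=\ell+\sum_Hc_H\,\sigma(\ell_H)\quad\text{on }P,$$
where $\ell$ and the $\ell_H$ are affine, $\ell_H(x_P)<0$, and the hyperplanes $\{\ell_H=0\}$ are distinct and meet the interior of $P$.

Put $H=\{\ell_H\ge0\}$. The vector $\mathbf c_P=\nabla\ell=\nabla g(x_P)$ has norm at most $L_g$. The vector $\mathbf c_{P,H}=c_H\nabla\ell_H$ is the jump of $\nabla g$ at an interior point of $P$ that lies on $\partial H$ and on no other of these hyperplanes. Its norm is therefore at most $2L_g$. ∎

### A.2 Proof of Lemma 2

We use the formula of Brion (1988). If $P\subset\mathbb R^m$ is a simple polytope, with edge directions $e_{v1},\dots,e_{vm}$ at the vertex $v$, then
$$\tilde1_P(\xi)=\sum_ve^{-\mathrm i\xi\cdot v}\,\frac{|\det(e_{v1},\dots,e_{vm})|}{\prod_j(\mathrm i\,\xi\cdot e_{vj})} \tag{3}$$
whenever no denominator vanishes.

**The family $\mathcal B$.** Fix an orthonormal basis of $V$. Let $\mathcal U$ consist of this basis and of the projections onto $V$ of the gradients of the layer-$l$ preactivations on the level-$(l-1)$ cells of $f$ in $\mathbb R^d$, for all $l\le L$. Then $|\mathcal U|\le d+Ln(n+1)^{d(L-1)}$. Let $\mathcal B$ be the family of bases dual to linearly independent $m$-tuples from $\mathcal U$. It satisfies $\log|\mathcal B|\le C_dL\log n$.

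For $y\in V^\perp$, the slice $g_y(x)=f(x+y)$ is a network on $V$ with the same widths, and its Lipschitz constant is at most $L_f$. Each of its cells is covered by finitely many cells of $f$ of the same level, one of which contains a relatively open subset of it. Hence every cutting hyperplane of $g_y$ has a normal in $\mathcal U$.

Let $X\subset V$ be a box with sides parallel to the fixed basis. We claim that there are integers $n_B\ge0$ with $\sum n_B\le M_m$ such that
$$\Big|\int_X\nabla g_y(x)\,e^{-\mathrm i\xi\cdot x}dx\Big|\le2L_f\sum_{B\in\mathcal B}n_B\,a_B(\xi)\qquad\text{for all }\xi\in V. \tag{4}$$

**General position.** Each polytope in Lemma 1 is defined by the inequalities of $X$ and by those of the successive cuts that lead to it. Translate every cutting hyperplane of every cell by its own small amount, keeping its normal. Define moved polytopes by the moved inequalities.

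For small translations the moved polytopes have nonempty interior. Their indicators converge in $L^1$ to the original ones as the translations tend to zero. The moved children of a cell are distinct regions cut from the moved cell by its moved hyperplanes. For generic translations, any of the moved hyperplanes and facet hyperplanes of $X$ that share a point have independent normals. Every moved polytope is then simple, and its edge directions at each vertex form, up to scaling, a basis in $\mathcal B$.

**Counting vertices.** Put $F_P(t)=\sum_Gt^{\dim G}$, where $G$ runs over the nonempty faces of $P$, including $P$. Suppose $P$ is cut by $\nu$ hyperplanes in the general position just described.

The relative interior of a face of a resulting region lies in the relative interior of a unique face $G$ of $P$, of dimension $j$ say, and on some number $s$ of the new hyperplanes. That face has dimension $j-s$ and belongs to at most $2^s$ regions. For given $G$ and $s$, the number of such faces is at most
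$$\binom\nu sR_{j-s}(\nu-s)=\sum_{h\le j-s}\binom{h+s}s\binom\nu{h+s}\le\binom jsR_m(\nu).$$
Summing over $s$ and $G$, the regions $P'$ satisfy
$$\sum_{P'}F_{P'}(t)\le R_m(\nu)\,F_P(t+2)\qquad(t\ge0).$$
Since $F_X(t)=(t+2)^m$, the moved cells of level $L-1$ satisfy
$$\sum_PF_P(1)\le(2L+1)^m\prod_{l<L}R_m(d_l).$$

A vertex of $P\cap H$ is a vertex of $P$ or the point where an edge of $P$ crosses $\partial H$. So $P$ and each $P\cap H$ have at most $F_P(1)$ vertices, and the moved polytopes of Lemma 1 have at most $M_m$ vertices in total.

Apply (3) to the moved polytopes, keeping the coefficients of Lemma 1. This gives the bound in (4) for the moved sum, where $n_B$ counts the vertices with basis $B$. There are finitely many possible vectors $(n_B)$, so one of them occurs along a sequence of translations tending to zero. Passing to the limit proves (4).

**Integrating the slices.** If $f$ is supported in $[0,1]^d$, choose $X$ to contain the supports of all slices. Then (4) reads
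$$|\xi|\,|\tilde g_y(\xi)|\le2L_f\sum_Bn_B(y)\,a_B(\xi).$$
For each of the finitely many vectors $(n_B)$, the set of $y$ for which this holds for all $\xi$ is closed. Hence $n_B(y)$ can be chosen measurably. For $\xi\in V$ we have $\tilde f(\xi)=\int_{|y|\le\sqrt d}\tilde g_y(\xi)\,dy$. The lemma follows with $w_B=2\int_{|y|\le\sqrt d}n_B(y)\,dy$.

If $V=\mathbb R^d$ and $f$ is arbitrary, apply (4) to $X=[-R,R]^d$, along a sequence $R\to\infty$ on which $(n_B)$ is constant. We have $1_X\nabla f\to\nabla f$ as tempered distributions. The right side of (4) is continuous off finitely many hyperplanes. There, the limit $\mathrm i\xi\tilde f$ is a function with the same bound. ∎

### A.3 Proof of Lemma 3

Put $\Lambda=\log(e^2|\mathcal B|/\delta)\ge2$ and $p=1-1/\Lambda$. Let $G$ be a standard Gaussian vector in $V$. In the Gram–Schmidt basis of $B$,
$$a_B(G)=\prod_{j=1}^m|G_j+\ell_j(G_1,\dots,G_{j-1})|^{-1}$$
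for some linear forms $\ell_j$. For every real $b$,
$$\mathbb E|G_j+b|^{-p}\le1+\frac1{\sqrt{2\pi}}\int_{-1}^1|t|^{-p}dt\le2\Lambda .$$
Integrating $G_m,\dots,G_1$ in this order gives $\mathbb E\,a_B(G)^p\le(2\Lambda)^m$.

By homogeneity, $\mathbb E\,a_B(G)^p=\mathbb E|G|^{-mp}\cdot\mathbb E\,a_B(\omega)^p$. The factor $\mathbb E|G|^{-mp}$ is at least a dimensional constant times $\int_0^1t^{m/\Lambda-1}dt=\Lambda/m$. Hence
$$\mathbb E\,a_B(\omega)^p\le C_d\,\Lambda^{m-1}.$$

Let $A=\sum w_Ba_B(\omega)$ and $W=\sum w_B$, and assume $W>0$. Subadditivity of $t^p$ and Hölder's inequality give $\mathbb EA^p\le C_d\Lambda^{m-1}|\mathcal B|^{1/\Lambda}W^p$. Take $\lambda=C'\Lambda^{m-1}/\delta$ with $C'\ge1$. By Markov's inequality,
$$\mathbb P(A>\lambda W)\le\frac{C_d\,\delta}{C'}\Big(\frac{C'\Lambda^{m-1}|\mathcal B|}\delta\Big)^{1/\Lambda}\le\frac{C_d\,e^m\,\delta}{\sqrt{C'}} .$$
This is at most $\delta$ when $C'$ is large in terms of $d$. ∎

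## B The Structure of Folded Networks

**Proof of Lemma 4.** We first show that
$$Y_i(x)=\rho-\sum_{\mathbf a}\epsilon_{i\mathbf a}\sum_{z\in Z_{i\mathbf a}}(\rho-s_{i\mathbf a}|x-z|)_+, \tag{5}$$
where the tents are positive on disjoint subintervals of $(0,1)$. We use induction on the number of folds.

The tents of $\Phi_{il}$ are positive on disjoint subintervals of $(0,\rho_{l-1})$. This proves the claim for one fold, and it shows that $\Phi_{il}(\rho_{l-1})=\rho_l$. Suppose the composition of $l-1$ folds has the stated form. Outside its active tents it equals $\rho_{l-1}$, which the next fold sends to $\rho_l$. Inside an active tent it equals $s|x-z|$. A tent of $\Phi_{il}$ with slope $s'$ and centre $b=(2a-1)\rho_l$ therefore pulls back to two tents with slope $ss'$ and centres $z\pm b/s$. This proves (5).

If some $Y_i(x_i)=\rho$, then every term of (1) vanishes, because $v_{ji}\ge1$ and $r_j+\eta_j\le\rho$. Otherwise $x$ lies in a unique product of active tent intervals, on which $Y_i(x_i)=s_{i\mathbf a_i}|x_i-z_i|$. The corresponding term of $b_\iota$ vanishes outside this product. This gives the formula and the support. The Lipschitz bound follows by differentiating. ∎

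## C Lower Bounds along Rays

### C.1 Proof of Theorem 1(b)

**The network.** In (1), take $q=\lfloor n/(3d)\rfloor$ and set all slopes and switches equal to 1. The centres in (5) then form a set $Z$ of at least $q^{L-1}$ integer multiples of $\rho$. For $i>m$, replace $Y_i$ by the distance to $[1/4,3/4]$ and put $v_{ji}=1$. This takes at most two neurons per layer for each such coordinate.

If $m=1$, take $J=\lfloor n/3\rfloor$ and $v_{j1}=1$. If $m\ge2$, put
$$I=\lfloor(n/3)^{1/(m-1)}\rfloor,\qquad J=I^{m-1},\qquad\beta=\delta^{1/(m-1)}.$$
Let $v_{j1}=1$, and let $(v_{j2},\dots,v_{jm})$ run over the grid $\{1+\beta h/I:h\in[I]\}^{m-1}$.

Choose $r_1$ small, $r_{j+1}<r_j/6$ and $\eta_j<r_j/2$. Choose them generically, so that for each $i\le m$ the numbers $\rho$, $r_j/v_{ji}$, $\eta_j/v_{ji}$ $(j\le J)$ are linearly independent over $\mathbb Q$.

Since $1\le v_{ji}\le2$, the $j$-th term of (1) is supported where $r_j/4<\sum_iY_i<3r_j/2$. These sets are disjoint. So $L_f\le2\sqrt d$, and $f/(2\sqrt d)\in\mathcal F(n,L)$. For $x\in\mathbb R^m$ and $y=(y_i)_{i>m}$, put $D(y)=\sum_{i>m}Y_i(y_i)$. As in Lemma 4,
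$$f(x,y)=\sum_{z\in Z^m}\sum_j\varphi_j\Big(\sum_{i\le m}v_{ji}|x_i-z_i|+D(y)\Big).$$

**Its transform.** Let $\psi_s(x)=(s-\|x\|_1)_+$ on $\mathbb R^m$. For $\lambda>0$,
$$\int_0^\infty e^{-\lambda s}\,\tilde\psi_s(t)\,ds=\lambda^{-2}\prod_{i\le m}\frac{2\lambda}{\lambda^2+t_i^2}.$$
Suppose the $t_i^2$ are distinct and nonzero. Partial fractions and $\tilde\psi_0=0$ give, for $s\ge0$,
$$\tilde\psi_s(t)=\sum_{i\le m}2\,\mathrm{Re}\big[A_i(t)(e^{\mathrm ist_i}-1)\big],\qquad A_i(t)=\frac{2^{m-1}(\mathrm it_i)^{m-3}}{\prod_{l\ne i}(t_l^2-t_i^2)} . \tag{6}$$
Each $A_i$ is homogeneous of degree $-m-1$, and $|\tilde\psi_s|\le4\sum_i|A_i|$ for all real $s$. Moreover,
$$\varphi_j(\|x\|_1+D)=\big(\psi_{r_j-D+\eta_j}-2\psi_{r_j-D}+\psi_{r_j-D-\eta_j}\big)(x).$$

Put $t_{ji}=\omega_i/v_{ji}$, $A_{ji}=A_i(t_{j1},\dots,t_{jm})/\prod_lv_{jl}$ and $S=\sum_{j,i}|A_{ji}|$. These are defined for almost every $\omega$. On a slice with $D(y)=0$, the transform at $k\omega$, multiplied by $k^{m+1}$, equals
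$$\Big(\sum_{z\in Z^m}e^{-\mathrm ik\omega\cdot z}\Big)\sum_{j,i}2\,\mathrm{Re}\big[A_{ji}e^{\mathrm ikr_jt_{ji}}\big]\,\big(2\cos(k\eta_jt_{ji})-2\big). \tag{7}$$
On every other slice the corresponding quantity has modulus at most $16|Z|^mS$.

**Aligning the phases.** A nontrivial rational relation among the numbers $\rho\omega_i$, $r_jt_{ji}$, $\eta_jt_{ji}$ is a nontrivial linear equation for $\omega$. So for almost every $\omega$ these numbers are rationally independent.

Kronecker's theorem states that, for rationally independent $\lambda_1,\dots,\lambda_N$ and any $k_0$, the points $(e^{\mathrm ik\lambda_1},\dots,e^{\mathrm ik\lambda_N})$ with $k\ge k_0$ are dense in the torus. Hence, along some sequence $k\to\infty$,
$$e^{\mathrm ik\rho\omega_i}\to1,\qquad A_{ji}e^{\mathrm ikr_jt_{ji}}\to|A_{ji}|,\qquad e^{\mathrm ik\eta_jt_{ji}}\to-1 .$$
Along this sequence the modulus of (7) tends to $8|Z|^mS$.

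The slices with $D=0$ have measure $2^{m-d}$ (if $m=d$ there is only one slice). For $r_1$ small enough, the other nonzero slices have at most a quarter of that measure. Therefore
$$\limsup_{k\to\infty}k^{m+1}|\tilde f(k\omega)|\ge4\cdot2^{m-d}\,q^{m(L-1)}\,S. \tag{8}$$

**The size of $S$.** If $m=1$, then $S=J$ and we are done. For $m\ge2$, consider the directions with $\omega_1>0$ and $\theta_l=\omega_l/\omega_1\in[1,1+\beta]$ for $2\le l\le m$. They have probability at least $c\beta^{m-1}=c\delta$.

For these directions $t_{j1}=\omega_1\asymp1$ and $|t_{jl}^2-t_{j1}^2|\le4|\theta_l-v_{jl}|$. The $h$-th nearest grid point to $\theta_l$ is within $\beta h/I$ of it. Keeping only the terms with $i=1$, we get
$$S\ge c\prod_{l=2}^m\sum_{h=1}^I\frac1{|\theta_l-1-\beta h/I|}\ge c\Big(\frac{I\log(I+1)}\beta\Big)^{m-1}\ge\frac c\delta\,n(\log n)^{m-1}.$$
Together with (8), this proves the claim. ∎

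### C.2 On the Estimate $N_fL_f$

Run the same construction with $L=2$, $m=d$, $q=1$, $\beta=1$ and $I\to\infty$. The first layer has $4^d$ cells. The $3J$ zero sets of the last layer are pairwise disjoint, so $J\le N_f\le4^d(3J+1)$. Also $L_f\le2\sqrt d$.

By (8) and the bound on $S$, for almost every $\omega$ with $\omega_1>0$ and all $\omega_l/\omega_1\in[1,2]$,
$$\limsup_{k\to\infty}k^{d+1}|\tilde f(k\omega)|\ge cJ(\log J)^{d-1}\ge c\,N_fL_f(\log N_f)^{d-1}.$$

## D The Spectral Envelope

### D.1 Proof of Theorem 2(a)

Plancherel's identity for $\nabla f$ gives $\int_{S_K}|\tilde f|^2\le CK^{-2}$.

On each line, $f$ has at most $(n+1)^L$ breakpoints. The second difference $f(x+he_i)-2f(x)+f(x-he_i)$ is at most $2h$ in modulus, and it vanishes unless a breakpoint on that line lies within $h$ of $x$. Its squared $L^2$ norm is thus at most $8(n+1)^Lh^3$. Its transform is $-4\sin^2(h\xi_i/2)\tilde f(\xi)$. For $h=1/K$ we have $\sum_i\sin^4(h\xi_i/2)\ge c$ on $S_K$, so
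$$\int_{S_K}|\tilde f|^2\le Cn^LK^{-3}.$$

Since $S_K$ has volume of order $K^d$, Chebyshev's inequality gives the first two entries of $\mathcal E^+$. The third is Theorem 1(a) with $m=d$. ∎

### D.2 Proof of Theorem 2(b)

We choose the slopes, tilts and switches in (1) at random. The slopes and tilts spread the normals of the pieces $b_\iota$ over a cap of directions, and the switches prevent cancellation between pieces. We twice use the Paley–Zygmund inequality: $\mathbb P(U\ge\frac12\mathbb EU)\ge(\mathbb EU)^2/(4\,\mathbb EU^2)$ for $U\ge0$.

For $K$ below any fixed $K_0\ge1$, take $f(x)=d^{-1/2}\big(\frac1{2K_0}-\|x-x_0\|_1\big)_+$, where $x_0$ is the centre of the cube. Then $|\tilde f|\ge\cos(1)\int f$ on $S_K$, while $\mathcal E(K)\le1$. So we may assume that $K$ is large.

**Parameters.** Put
$$q=J=\max\Big\{1,\Big\lfloor\frac{\min(n,K^{1/L})}{3d}\Big\rfloor\Big\},\qquad Q=q^{L-1},\qquad M=Q^dq.$$
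All widths are at most $n$, there are $M$ indices, and $q\le Q$. Let $\gamma\in(0,1/10)$ be a constant depending on $d$ and $L$, to be fixed in Step 1. Set
$$r=\min\Big\{\frac\rho4,\ \frac{M^{1/(d-1)}}{\gamma K}\Big\},\qquad r_j=r\Big(1+\frac jq\Big),\qquad\eta_j=\eta=\min\Big\{\frac r{8q},\ \frac\gamma K\Big\},$$
$$\alpha=\frac\gamma{rK},\qquad\mu=M\alpha^{d-1}.$$
We have $\rho K\ge2^{1-L}K^{1/L}\ge2^{1-L}q$ and $M^{1/(d-1)}\ge q$. Hence, for large $K$,
$$rK\ge1/\gamma,\qquad\alpha\le\gamma^2,\qquad\eta\asymp1/K,\qquad\mu\ge\gamma^{2(d-1)}. \tag{9}$$

Let the $\log s_{ila}$ be uniform on $[0,1]$, the $\log v_{ji}$ uniform on $[0,1/(8q)]$, and the switches uniform on $\{0,1\}$, all independent. The $j$-th term of (1) is supported where
$$r_j-\frac{3r}{8q}\le\sum_iY_i\le r_j+\frac r{8q}.$$
These sets are disjoint, so Lemma 4 gives $L_f\le\sqrt d\,e^L$ for every outcome.

Fix a direction $\omega$ in the cap $\Omega=\{\omega:\ \omega_i>0,\ |\log(\omega_i/\omega_1)|\le1/10\text{ for all }i\}$. Put $X_{\iota i}=\log(u_{\iota i}/\omega_i)$. Call an index $\iota$ *aligned* if $|X_{\iota i}-X_{\iota1}|\le\alpha$ for all $i$.

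**Step 1: an aligned piece has a large transform.** Let $\iota$ be aligned. Put $t_i=\omega_i/u_{\iota i}$ and $g(x)=\varphi_j(\|x\|_1)$. Then $t_i\asymp1$ and $|t_i-t_1|\le2\alpha$.

By (2), the modulus of $\sum_ze^{-\mathrm ik\omega\cdot z}$, taken over the centres of $b_\iota$, is a product of $d(L-2)$ factors $2|\cos(\lambda_\nu k)|$ with real $\lambda_\nu$. Thus
$$|\tilde b_\iota(k\omega)|\asymp|\tilde g(kt)|\prod_\nu|\cos(\lambda_\nu k)|.$$
Let $\Delta=\{y\ge0:\sum y_i=1\}$, with the measure $dy_1\cdots dy_{d-1}$. Splitting $\mathbb R^d$ into orthants gives
$$\tilde g(kt)=\sum_{\zeta\in\{\pm1\}^d}\int\varphi_j(s)\,s^{d-1}\int_\Delta e^{-\mathrm iks\sum_i\zeta_it_iy_i}\,dy\,ds .$$

Let $k\in[K,2K]$ and let $s$ lie in the support of $\varphi_j$, so that $r/2\le s\le3r$. For the two constant sign vectors, the phase is $\pm kr_jt_1$ up to an error $O(K\eta+Kr\alpha)=O(\gamma)$. For any other sign vector, choose $i,i'$ with $\zeta_i\ne\zeta_{i'}$ and integrate over $\Delta$ first in the direction $e_i-e_{i'}$. In that direction the phase has slope $ks(t_i+t_{i'})\ge c/\gamma$, so the integral over $\Delta$ is $O(\gamma)$. Therefore
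$$\tilde g(kt)=\kappa\big(2\cos(kr_jt_1)+O(\gamma)\big),\qquad\kappa\asymp\eta^2r^{d-1},$$
with implied constants independent of $\gamma$.

For any real $\lambda$ and $0<\tau\le1/2$, we have $|\cos\lambda k|\le\tau$ on at most a fraction $13\tau$ of $[K,2K]$. Indeed, this set is empty if $|\lambda|K<\pi/6$. Otherwise $[\,|\lambda|K,2|\lambda|K\,]$ meets at most $|\lambda|K/\pi+2$ of the intervals where $|\cos|\le\tau$, and each has length at most $\pi\tau$.

Take $\tau=1/(26dL)$, and fix $\gamma$ so that the error term $O(\gamma)$ is at most $\tau$. At most $dL$ cosines are involved, so
$$|\tilde b_\iota(k\omega)|\ge cK^{-2}r^{d-1}\quad\text{for at least half of the }k\in[K,2K]. \tag{10}$$

**Step 2: many pieces are aligned.** Let $\mathcal A$ be the number of aligned indices. For fixed $\iota$, the variables $\log u_{\iota i}$ are independent. Each is a sum of $L-1$ uniform variables on $[0,1]$ and an independent variable in $[0,1/8]$, so its density is at least $c$ on $[1/4,1]$. If $\log u_{\iota1}\in[1/2,3/4]$, alignment asks each of the others to lie in an interval of length $2\alpha$ inside $[1/4,1]$. Hence $\mathbb E\mathcal A\ge c\mu$.

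Now condition on all the slopes and tilts that enter $\iota$. Let $\iota'$ be an index with last entry $j'$, whose words differ from those of $\iota$ in exactly $h$ of the $d$ coordinates. The variables $X_{\iota'i}$ remain independent. In those $h$ coordinates they contain a fresh slope, so their densities are at most 1. If $j'\ne j$, the other coordinates contain a fresh tilt, so their densities are at most $8q$.

Choose a reference coordinate, one where the words agree if $h<d$. Alignment of $\iota'$ forces every other $X_{\iota'i}$ to lie within $2\alpha$ of the reference value. Up to constants, this gives the following bounds.

| Case | Number of $\iota'$ | Conditional probability of alignment | Bound on the product |
|---|---|---|---|
| $h=d$ | $M$ | $\alpha^{d-1}$ | $\mu$ |
| $h<d,\ j'=j$ | $Q^h$ | $\alpha^h$ | $1+(Q\alpha)^{d-1}\le1+\mu$ |
| $h<d,\ j'\ne j$ | $qQ^h$ | $\alpha^h(q\alpha)^{d-1-h}$ | $q(Q\alpha)^{d-1}\le\mu$ |

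Thus $\mathbb E\mathcal A^2\le C(1+\mu)\,\mathbb E\mathcal A$. By (9), this is at most $C(\mathbb E\mathcal A)^2$. The Paley–Zygmund inequality gives $\mathcal A\ge c\mu$ with probability at least $c$.

On this event, average (10) over the aligned indices. For at least a third of the $k\in[K,2K]$, at least a quarter of these indices satisfy the inequality in (10). For such $k$,
$$\sum_\iota|\tilde b_\iota(k\omega)|^2\ge c\,\mu K^{-4}r^{2d-2}\asymp Mr^{d-1}K^{-d-3}\asymp\min\{q^LK^{-d-3},\ M^2K^{-2d-2}\}. \tag{11}$$
If $K\ge n^L$, then $q\asymp n$, and the right side is at least $c\,\mathcal E(K)^2$. If $K<n^L$, then $q^L\asymp K$ and $M^2\ge q^{dL}\asymp K^d$. The right side is then at least $cK^{-d-2}\ge c\,\mathcal E(K)^2$.

**Step 3: the pieces do not cancel.** Fix the slopes, the tilts and $\xi=k\omega$. By Lemma 4, $\tilde f(\xi)=\sum_\iota\epsilon_\iota\tilde b_\iota(\xi)$, and the $b_\iota$ do not depend on the switches. Each $\epsilon_\iota$ is a product of $p=d(L-1)+1$ distinct switches, and different indices use different sets of switches.

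Write each switch as $(1+\zeta)/2$ with a uniform sign $\zeta$. Then $\tilde f(\xi)$ is a multilinear polynomial of degree at most $p$ in independent signs, and its coefficients of degree $p$ are the numbers $2^{-p}\tilde b_\iota(\xi)$. By orthogonality,
$$\mathbb E|\tilde f(\xi)|^2\ge4^{-p}\sum_\iota|\tilde b_\iota(\xi)|^2 .$$
The inequality of Bonami (1970) states that $\mathbb E|F|^4\le9^p(\mathbb E|F|^2)^2$ for every real polynomial $F$ of degree at most $p$ in independent uniform signs. Minkowski's inequality extends it to complex coefficients. So, by the Paley–Zygmund inequality, whenever (11) holds we have $|\tilde f(\xi)|\ge c\,\mathcal E(K)$ with probability at least $9^{-p}/4$ over the switches.

**Conclusion.** All these estimates are uniform in $\omega\in\Omega$. By Fubini's theorem, the expected fraction of $S_K$ on which $|\tilde f|\ge c\,\mathcal E(K)$ is at least $c$. Some outcome attains at least this fraction. Dividing that network by $\sqrt d\,e^L$ gives a member of $\mathcal F(n,L)$. ∎

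### D.3 Windowed Networks

Let $f$ be any network and $\chi\in C_c^\infty((0,1)^d)$. Then Theorem 2(a) holds for $\chi f$, with the extra factor $C_\chi(L_f+\max_{[0,1]^d}|f|)$.

To see this, normalize so that the bracket equals 1. The $L^2$ arguments of Appendix D.1 apply, because $\chi f$ is Lipschitz and its second differences are $O(h^2)$ away from the breakpoints.

For the third entry of $\mathcal E^+$, iterate the identity $\mathrm ik\,\widetilde{\psi f}=\widetilde{\psi\,\partial_\omega f}+\widetilde{f\,\partial_\omega\psi}$ at $\xi=k\omega$, starting from $\psi=\chi$. After $d+1$ steps, for $k\ge1$,
$$|\widetilde{\chi f}(\xi)|\le\frac Ck\sum_{|\nu|\le d}\big|\widetilde{\partial^\nu\chi\,\nabla f}(\xi)\big|+C_\chi k^{-d-1}.$$
Each $\psi=\partial^\nu\chi$ is an integral of indicators of boxes:
$$\psi=\int_{[0,1]^d}1_{\prod_i[y_i,1]}\;\partial_1\cdots\partial_d\psi(y)\,dy.$$
Integrating (4) over these boxes, as we did for the slices, gives a majorant of the form in Lemma 2 with total weight at most $C_\chi M_d$. Lemma 3 completes the proof. ∎
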